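# TAN ensembles: the trade-off between sample size and number of trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Tree Augmented Naive Bayes (TAN) learner can keep one tree, an ensemble of $k$ trees, or an average over all trees. We determine, up to logarithmic factors, what each choice costs in data. The data distribution is arbitrary, and the goal is to come within $\varepsilon\le1$ of the joint log loss of the best TAN model with high probability. For $n$ attributes, and a bounded number of values per variable, one tree is known to need about $n^2/\varepsilon^2$ observations. We prove that for every $k\ge2$ the number needed is about $n^{3/2}/(\varepsilon\sqrt{\min\{\log k,n\}})$. Two trees therefore achieve $n^{3/2}/\varepsilon$, polynomially many trees do essentially no better, and the optimal $n/\varepsilon$ requires nearly exponentially many. Our learners take time polynomial in the data and in $k$. The rate $n/\varepsilon$ is also attained in polynomial time, by an average over all trees that is evaluated with one determinant.

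**Keywords:** tree augmented naive Bayes, mixtures of trees, decomposable distributions, model averaging, misspecification, sample complexity.

## 1. Introduction

Tree models (Chow and Liu, 1968) and TAN models (Friedman et al., 1997) are used because they are tractable. They are rarely believed to be true. Meila and Jaakkola (2000) showed that even the average over all trees is tractable, through the matrix tree theorem.

Cerquides and López de Màntaras (2005) built four TAN classifiers on this idea. They use, respectively, the most probable tree, the $k$ most probable trees, the exact Bayesian average, and a "stubborn" average with flattened edge weights. In their experiments ten trees improved only slightly on one, and the stubborn average improved much more. The stubborn average also tended to beat the exact one, which they attributed to the data not coming from a TAN model.

This raises a basic question. When the model is wrong, how much does averaging help, and how many trees does it take to obtain that help? We answer it in the worst case for the joint log loss, which is the loss that TAN induction minimizes. The table gives the number of observations that is necessary and sufficient to come within $\varepsilon\le 1$ of the best TAN model, for bounded numbers of values and up to logarithmic factors.

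| Number of trees | Observations | Source |
|---|---|---|
| $1$ | $n^2/\varepsilon^2$ | Bhattacharyya et al. (2021) |
| from $2$ to $\mathrm{poly}(n)$ | $n^{3/2}/\varepsilon$ | this paper |
| $\exp(n^{a})$, $0<a<1$ | $n^{(3-a)/2}/\varepsilon$ | this paper |
| all, in polynomial time | $n/\varepsilon$ | this paper (classical in expectation) |

The lower bound applies to every method of choosing the trees, their parameters and their weights. In particular, no explicit list of polynomially many trees can match the average computed by the matrix tree theorem.

Section 2 fixes the notation and reviews earlier work. Section 3 states the main results. Section 4 gives the properties of decomposable distributions on which they rest. Section 5 constructs the learners and compares exact with tempered Bayesian averaging. Section 6 concludes. The proofs are in the appendix.

## 2. TAN models and their ensembles

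### 2.1. Formalization and notation

There are $n\ge3$ attributes and a class $C$, each with at most $r$ values, where $r\ge2$. An observation is a tuple $x=(x_1,\dots,x_n,x_C)$. A dataset $\mathcal D$ contains $N$ independent observations from an arbitrary distribution $P$. We write $Pf$ for the expectation of $f$ under $P$, and $P_{\mathcal D}f$ for its average over $\mathcal D$. Logarithms are natural.

Let $\mathcal T$ be the set of the $n^{n-2}$ undirected spanning trees on the attributes. Vectors are indexed by the edges of the complete graph, and $1_T$ is the indicator vector of $T$.

A *TAN model* with structure $T$, rooted at $u_0$, is a distribution
$$M(x)=\theta(x_C)\,\theta(x_{u_0}\mid x_C)\prod_{u\to v\text{ in }T}\theta(x_v\mid x_u,x_C).$$
When the class has one value, this is an ordinary tree distribution. A *$k$-ensemble* is a mixture of at most $k$ TAN models, with arbitrary weights, structures and parameters.

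The *excess loss* of a distribution $Q$ is
$$\mathrm{exc}(Q)=KL(P\|Q)-\min_{M\text{ TAN}}KL(P\|M).$$
It can be negative. We fix a structure $T^*$ at which the minimum is attained.

Running times count operations on real numbers, including $\exp$, $\log$ and random draws. Constants in $O(\cdot)$ are absolute unless stated otherwise. A tilde hides logarithmic factors.

### 2.2. Learning a single tree

For bounded $r$, Bhattacharyya et al. (2021) proved that the Chow–Liu algorithm needs $\tilde\Theta(n/\varepsilon)$ observations when $P$ is a tree distribution. For arbitrary $P$ they proved that choosing a single tree needs $\tilde\Theta(n^2/\varepsilon^2)$. Their hard instances are independent triples of variables with two nearly tied edges. We reuse this device.

### 2.3. Learning averages

Averaging the Bayesian predictions made from all prefixes of the data gives *expected* excess loss $\tilde O(n/N)$ (Barron, 1987; Catoni, 2004). This uses all trees. Since the excess can be negative, it does not imply a bound with high probability (Audibert, 2007).

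Bhattacharyya et al. (2024) combined such averages with the matrix tree theorem. Their efficient learner of mixtures uses $\tilde O(n/\varepsilon)$ observations when $P$ is a tree distribution. Its high-probability guarantee for arbitrary $P$ uses $\tilde O(n^4/\varepsilon^4)$. They also give a near-linear sample bound for an inefficient learner.

For general finite families, fast rates with high probability are achieved by the two-element mixtures of Audibert (2007) and the sequential methods of van der Hoeven et al. (2023). These procedures go through the whole family. Their bounds multiply the logarithm of its size, here about $n\log n$, by a factor that grows with the range of the loss, here of order at least $n$.

Several ideas used below have precedents. Tempering is a known remedy for misspecification (Grünwald and van Ommen, 2017). Masegosa (2020) and Morningstar et al. (2022) relate the benefit of an ensemble to the disagreement among its members. Bhaskara et al. (2023) exploit the better of two draws from a stable distribution in online learning. We know of no earlier determination of the rate for ensembles of a given size $k\ge2$.

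## 3. Learning rates for ensembles

Define
$$\kappa=\min\{\log k,\,n\},\qquad R(n,N,k)=\min\left\{\frac n{\sqrt N},\ \frac nN\sqrt{\frac n\kappa}\right\},$$
where the second term is infinite for $k=1$. For a failure probability $0<\delta\le1/2$, put
$$\ell=\lceil 20\log(nrN/\delta)\rceil .$$

**THEOREM 1.** *For every $k\ge1$ there is a learner that returns a $k$-ensemble $Q$ such that, for every $P$, with probability at least $1-\delta$,*
$$\mathrm{exc}(Q)\le O\!\left(\ell^4\Big(R(n,N,k)+\frac{nr^3}N\Big)\right).$$
*It runs in time polynomial in $n,r,N,\ell$ and $k$.*

*There is also a learner, running in time polynomial in $n,r,N,\ell$, that returns an average $Q$ over all trees with $\mathrm{exc}(Q)\le O(\ell^4nr^3/N)$ with probability at least $1-\delta$. Evaluating $Q(x)$ takes one determinant of order $n-1$.*

**THEOREM 2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge135$, and let the class and all attributes have at least two values. For all $N,k\ge1$ and every learner that returns $k$-ensembles, possibly randomized and with unlimited time, there is a $P$ such that, with probability at least $1/2$,*
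$$\mathrm{exc}(Q)\ge c\,R(n,N,k).$$
*The same holds without a class if all attributes have at least three values.*

The proofs are in appendices C and D. Solving for $N$ gives the table in the introduction.

**COROLLARY.** *Fix $r$, take a domain as in Theorem 2, and let $0<\varepsilon\le1$ and $k\ge2$. The number of observations needed to find, for every $P$ and with probability $2/3$, a $k$-ensemble with excess loss at most $\varepsilon$ is*
$$\tilde\Theta\left(\frac{n^{3/2}}{\varepsilon\sqrt{\min\{\log k,n\}}}\right).$$
*The hidden factors are polylogarithmic in $n/\varepsilon$ and do not depend on $k$.*

The exponent $3/2$ comes from rare classes. Suppose that the choice of tree matters only within a class observed $N'$ times. Mistakes in the structure then cost about $n/\sqrt{N'}$ per observation of that class, while mixing $k$ trees recovers only about $\sqrt{n\log k}$. The mistakes dominate up to $N'\approx n/\log k$. Multiplying by the class probability $N'/N$ gives the rate.

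## 4. Decomposable distributions over structures

### 4.1. Definition

For a vector $w$ of logarithmic edge weights, the *decomposable distribution* of Meila and Jaakkola (2000) is
$$\pi_w(T)=e^{\langle w,1_T\rangle-\Phi(w)},\qquad \Phi(w)=\log\sum_{T\in\mathcal T}e^{\langle w,1_T\rangle}.$$
Let $m(w)=\mathbb E_{\pi_w}1_T$ be its vector of edge probabilities. Write $\mathrm{Cov}_w(a,a')$ for the covariance of $\langle a,1_T\rangle$ and $\langle a',1_T\rangle$ under $\pi_w$, and $\mathrm{Var}_w(a)=\mathrm{Cov}_w(a,a)$.

The entropy of $\pi_w$ equals $\Phi(w)-\langle w,m(w)\rangle$ and is at most $n\log n$. Also $\Phi(w)\ge\langle w,1_T\rangle$ for every $T$. Hence every convex combination $m'$ of the vectors $1_T$ satisfies
$$\langle w,m'-m(w)\rangle\le n\log n. \tag{1}$$

### 4.2. Covariances under decomposable distributions

**LEMMA 1.** *There are numbers $\Gamma_{ef}(w)\ge0$, computable in polynomial time, with $\sum_{e<f}\Gamma_{ef}(w)\le n/2$ and*
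$$\mathrm{Cov}_w(a,a')=\sum_{e<f}\Gamma_{ef}(w)\,(a_e-a_f)(a'_e-a'_f). \tag{2}$$
*Moreover, writing $\mathrm{osc}(h)=\max_e h_e-\min_e h_e$,*
$$e^{-\mathrm{osc}(h)}\,\mathrm{Var}_w(a)\le \mathrm{Var}_{w+h}(a)\le e^{\mathrm{osc}(h)}\,\mathrm{Var}_w(a). \tag{3}$$

Equation 2 is a form of the transfer current theorem (Burton and Pemantle, 1993). Estimates like equation 3 are known for log-determinant objectives (Jambulapati et al., 2025). A short proof of both is in appendix B.1.

### 4.3. The gain from averaging

The logarithm of an average of likelihoods exceeds the average of their logarithms. The next lemma shows how this gain grows with the number of trees.

**LEMMA 2.** *Let $|a_e|\le\ell$ for all $e$. Put $Y=\langle a,1_T-m(w)\rangle$ with $T\sim\pi_w$, and $\sigma^2=\mathrm{Var}_w(a)$. Then*
$$\log\mathbb Ee^{Y}\ge\frac{\sigma^2}{16\ell}. \tag{4}$$
*If $k\ge2$, $\lambda=\sqrt{\kappa/n}/(8\ell)$, and $Y_1,\dots,Y_k$ are independent copies of $Y$, then*
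$$\mathbb E\log\Big(\frac1k\sum_{i=1}^ke^{Y_i}\Big)\ge\frac{\lambda\sigma^2}{1728}. \tag{5}$$

The proof is in appendix B.2.

## 5. Learners based on decomposable distributions

Assume $N\ge2(\ell+3)$, since Theorem 1 is trivial otherwise. Take from the data $\ell+3$ disjoint blocks $\mathcal D_{\rm par},\mathcal D_0,\dots,\mathcal D_\ell,\mathcal D_{\rm val}$, each of size
$$b=\lfloor N/(\ell+3)\rfloor\ge N/(3\ell).$$

### 5.1. Fixing the parameters

Let $\hat P$ be the mixture of the empirical distribution of $\mathcal D_{\rm par}$, with weight $b/(b+1)$, and the uniform distribution. Let $M_T$ be the TAN model with structure $T$ whose tables are the conditional probabilities of $\hat P$. Then
$$\log M_T(x)=h_0(x)+\langle z(x),1_T\rangle,\qquad z_{uv}(x)=\log\frac{\hat P(x_u\mid x_v,x_C)}{\hat P(x_u\mid x_C)},$$
where $h_0(x)=\log\hat P(x_C)+\sum_v\log\hat P(x_v\mid x_C)$. The expression for $z_{uv}$ is symmetric in $u$ and $v$. All marginal probabilities of $\hat P$ on at most three variables are at least $1/((b+1)r^3)\ge e^{-\ell}$, so $|z_e(x)|\le\ell$.

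The average over all trees with weights $\pi_w$ is
$$Q_w(x)=\sum_T\pi_w(T)M_T(x)=\exp\big(h_0(x)+\Phi(w+z(x))-\Phi(w)\big).$$
Once $\Phi(w)$ is stored, this takes one determinant. We put
$$\mu=Pz,\qquad \sigma_w^2(x)=\mathrm{Var}_w(z(x)),\qquad V(w)=P\sigma_w^2 .$$
Thus $V(w)$ measures how much the trees drawn from $\pi_w$ disagree on new observations.

### 5.2. Choosing the distribution over structures

Each block of data defines a tempered posterior over trees. Algorithm 1 interpolates between these posteriors and keeps the distribution whose trees *disagree the most*.

```
procedure ChooseWeights(η)
    τ = η b / (216 ℓ)
    foreach j in {0,…,ℓ}
        μ_j = average of z(x) over D_j
    foreach j in {1,…,ℓ} and t in {0, 1/N, …, 1}
        w_{j,t} = τ ((1−t) μ_0 + t μ_j)
    return the w_{j,t} with the largest average of σ_w²(x) over D_0
```
*Algorithm 1: Choice of a decomposable distribution*

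**LEMMA 3.** *Let $0<\eta\le1/\ell$. Outside the failure events listed in appendix C.1, the output $\hat w$ of algorithm 1 satisfies*
$$\langle\mu,1_{T^*}-m(\hat w)\rangle\le\eta\,V(\hat w)+\frac{445\,n\ell^2}{\eta\,b}. \tag{6}$$

The proof is in appendix C.3. The left side is the average loss, relative to $T^*$, of one tree drawn from $\pi_{\hat w}$. The lemma says that this loss can be large only when the trees disagree. By Lemma 2, averaging then wins it back.

### 5.3. Constructing the average

We take
$$\eta=\frac{\lambda}{4000}=\frac{\sqrt{\kappa/n}}{32000\,\ell}.$$
The learner that uses all trees sets $\kappa=n$ and returns $Q_{\hat w}$.

For $k\ge2$ we sample trees from $\pi_{\hat w}$. One sample of $k$ trees is good only in expectation, so algorithm 2 draws many and validates them. It scores a distribution $Q$ through its *gain*
$$g_Q(x)=\log Q(x)-h_0(x)-\langle z(x),m(\hat w)\rangle .$$

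```
procedure BuildEnsemble(k)
    ŵ = ChooseWeights(η)
    ϑ = 10⁻⁶ / (n ℓ)
    repeat (N+1) ℓ times
        draw T_1,…,T_k independently from π_ŵ
        record the candidate Q = (M_{T_1} + … + M_{T_k}) / k
    return the candidate with the largest average
           of g_Q − ϑ g_Q² over D_val
```
*Algorithm 2: Construction of a k-ensemble*

When $n/\sqrt N$ is the smaller term of $R(n,N,k)$, which includes the case $k=1$, we instead return $M_T$ for a maximum spanning tree $T$ of $\mu_0$.

### 5.4. Exact and tempered Bayesian averaging

Using all trees does not by itself give the fast rate. The weights matter too.

**THEOREM 3.**

*(a) Let all variables be binary. Take the uniform prior over trees and the uniform Dirichlet hyperparameters of Cerquides and López de Màntaras (2005), with a fixed equivalent sample size. There are constants $c,c'>0$, depending only on that size, such that for every $N\ge c'\log^2n$ the following holds. For some $P$ and some sample size $t\in[N,c'N]$, the exact Bayesian predictive distribution has expected excess loss at least $cn/\sqrt t$.*

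*(b) Let $N\ge2$, and define $\ell$ with $\delta=1/N$. Fit the tables as in section 5.1 from $\lfloor N/2\rfloor$ observations. Let $w=\frac1{32\ell}\sum_iz(x^i)$, where the sum runs over $\lfloor N/2\rfloor$ other observations. Then, for every $P$, $\mathbb E\,\mathrm{exc}(Q_w)\le O(\ell^2nr^3/N)$.*

The proof is in appendix E. In part (b), the weight of a tree is proportional to its likelihood raised to the power $1/(32\ell)$.

### 5.5. Comments

First, the results agree with the pattern of the experiments recalled in the introduction. They do not analyze the particular stubborn classifier used there, whose exponent depends on the data.

Second, Theorem 2 covers the $k$ most probable trees, bagging, Monte Carlo averages, and mixtures fitted by EM (Meila and Jordan, 2000). For fixed $0<a\le1/2$ and large $n$, any such method needs $\exp(\Omega(n^{2a}))$ trees to learn from $n^{3/2-a}/\varepsilon$ observations.

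Third, the results concern the joint log loss. By the chain rule, the conditional divergence of the class given the attributes is at most $KL(P\|Q)$, so it is at most the divergence of the best TAN model plus the excess. We claim no lower bound for classification error.

## 6. Conclusions and future work

For bounded numbers of values, we have determined up to logarithmic factors how the worst-case excess log loss of a TAN ensemble depends on its size. The second tree changes the rate from $n/\sqrt N$ to $n^{3/2}/N$ once $N\ge n$. Further trees help only through $\sqrt{\log k}$. The remaining factor $\sqrt n$ can be removed in polynomial time by a decomposable average with suitable weights.

We have not optimized constants or logarithms, and we have run no experiments. Three questions remain: the exact logarithmic factors, the lower bound for binary attributes without a class, and the corresponding trade-off for conditional loss.

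# Appendix

## A. Preliminaries

### A.1. The matrix tree theorem

Let $U$ be a signed vertex-edge incidence matrix of the complete graph, with one row removed. Then $\Phi(w)=\log\det\big(U\,\mathrm{diag}(e^{w})\,U^\top\big)$. The formula holds for any connected multigraph. A tree can therefore be drawn from $\pi_w$ in polynomial time by deciding the edges one at a time, contracting or deleting each.

### A.2. Sums of independent variables

*Bernstein's inequality* (see Boucheron et al., 2013). If $|f|\le B$ and $\mathcal D$ has $b$ independent observations, then with probability at least $1-2e^{-\ell}$,
$$|P_{\mathcal D}f-Pf|\le\sqrt{2\ell\,Pf^2/b}+2B\ell/b. \tag{7}$$

*Feige's inequality* (Feige, 2006). If $X_1,\dots,X_b$ are independent and nonnegative with mean $1$, then $\Pr(\sum_i X_i<b+1)\ge1/13$. By rescaling, independent centered variables $Y_i\ge-B$ satisfy
$$\Pr\Big(\sum_iY_i<B\Big)\ge1/13. \tag{8}$$

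### A.3. Information inequalities

We use three standard facts (Boucheron et al., 2013; Cover and Thomas, 2006).

- *Change of measure.* For $t>0$, $P'f\le\big(KL(P'\|P)+\log Pe^{tf}\big)/t$.
- *Fano's inequality.* For an event $A$ with $0<P(A)<1$, $P'(A)\le\big(KL(P'\|P)+\log2\big)/\log(1/P(A))$.
- *Method of types.* The empirical distribution $\hat p$ of $t$ draws from a distribution $p$ on four points satisfies $\Pr(t\,KL(\hat p\|p)\ge y)\le(t+1)^4e^{-y}$.

## B. Detailed development for decomposable distributions

### B.1. Proof of Lemma 1

Put $W=\mathrm{diag}(e^w)$, $\Lambda=UWU^\top$ and $K=W^{1/2}U^\top\Lambda^{-1}UW^{1/2}$. The matrix $K$ is an orthogonal projection of rank $n-1$. Let $A,A',H$ be the diagonal matrices of $a,a',h$. Differentiating $\Phi=\log\det\Lambda$ gives
$$\begin{aligned}
\Phi''[a,a']&=\mathrm{tr}(KAA')-\mathrm{tr}(KAKA'),\\
\Phi'''[a,a,h]&=\mathrm{tr}(KA^2H)-\mathrm{tr}(KHKA^2)-2\,\mathrm{tr}(KAHKA)+2\,\mathrm{tr}(KHKAKA).
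\end{aligned}$$

The first expression is $\mathrm{Cov}_w(a,a')$. Since $\sum_fK_{ef}^2=K_{ee}$, it has the form of equation 2 with $\Gamma_{ef}=K_{ef}^2$. Also $\sum_{e<f}\Gamma_{ef}\le\mathrm{tr}(K)/2\le n/2$.

Now let $X=(I-K)AK$. Then
$$XX^\top=AKA-KAKA-AKAK+KAKAK,\qquad X^\top X=KA^2K-KAKAK.$$
Since $A$ and $H$ commute, it follows that
$$\Phi'''[a,a,h]=\mathrm{tr}\big(H(XX^\top-X^\top X)\big).$$
Both $XX^\top$ and $X^\top X$ have nonnegative diagonals and trace $\Phi''[a,a]$. Therefore $|\Phi'''[a,a,h]|\le\mathrm{osc}(h)\,\Phi''[a,a]$ at every $w$. Integrating this differential inequality from $w$ to $w+h$ gives equation 3. □

### B.2. Proof of Lemma 2

Let $\psi(t)=\log\mathbb Ee^{tY}$. Then $\psi(0)=\psi'(0)=0$ and $\psi''(t)=\mathrm{Var}_{w+ta}(a)$. For $|t|\le1/(4\ell)$ we have $\mathrm{osc}(ta)\le1/2$, so equation 3 gives
$$\sigma^2/2\le\psi''(t)\le2\sigma^2,\qquad t^2\sigma^2/4\le\psi(t)\le t^2\sigma^2. \tag{9}$$
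By convexity, $\psi(1)\ge4\ell\,\psi(1/(4\ell))\ge\sigma^2/(16\ell)$. This is equation 4.

For equation 5, put $g=\log(\frac1k\sum_i e^{Y_i})$ and $\bar Y=\frac1k\sum_i Y_i$. Note that $g\ge\bar Y$ and $\lambda\le1/(8\ell)$.

*Case $\lambda\sigma<32$.* An average of $k$ numbers is the mean of the averages of their pairs. With $D=Y_1-Y_2$, concavity of the logarithm gives
$$\mathbb Eg\ge\mathbb E\log\frac{e^{Y_1}+e^{Y_2}}2=\mathbb E\log\cosh(D/2).$$
Let $s=\max\{4\ell,\sigma\}$, so that $s\le32/\lambda$. By equation 9,
$$\frac{\mathbb ED^4}{24s^4}\le\mathbb E\cosh(D/s)-1\le e^{2\sigma^2/s^2}-1\le\frac{7\sigma^2}{s^2}.$$
Thus $\mathbb ED^4\le168s^2\sigma^2$. Since $\mathbb ED^2=2\sigma^2$, we get $\mathbb E[D^2;\,|D|\le13s]\ge\sigma^2$.

Integrating $\tanh y\ge y/(1+y)$ for $y\ge0$ shows that $\log\cosh(D/2)\ge D^2/(8+4|D|)$. Hence
$$\mathbb Eg\ge\frac{\sigma^2}{8+52s}\ge\frac{\sigma^2}{54s}\ge\frac{\lambda\sigma^2}{1728}.$$

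*Case $\lambda\sigma\ge32$.* Equation 2 gives $\sigma^2\le2n\ell^2$, so $\lambda^2\sigma^2\le\kappa/32$. The variables $Z_i=e^{\lambda Y_i-\psi(\lambda)}$ have mean $1$. Because $k\ge e^{32\lambda^2\sigma^2}$, they satisfy
$$\mathbb EZ_i^2\le e^{\psi(2\lambda)}\le e^{4\lambda^2\sigma^2}\le k/8 .$$
By Chebyshev's inequality, the event $A=\{\frac1k\sum_i Z_i\ge\frac12\}$ has probability at least $1/2$. On $A$, the power mean inequality gives
$$g\ge\frac1\lambda\log\Big(\frac1k\sum_i e^{\lambda Y_i}\Big)\ge\frac{\psi(\lambda)-\log2}\lambda\ge\frac{\lambda\sigma^2}5 .$$
Since $g-\bar Y\ge0$ and $\mathbb E\bar Y=0$,
$$\mathbb Eg\ge\mathbb E[g-\bar Y;\,A]\ge\frac{\lambda\sigma^2}{10}-\sigma\ge\frac{\lambda\sigma^2}{15}.\qquad\square$$

## C. Detailed development for the upper bound

If $N<2(\ell+3)$, we return the uniform distribution. Its excess is at most $(n+1)\log r=O(n\ell^2/N)$. From now on $N\ge2(\ell+3)$.

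### C.1. Failure events

We apply equation 7 at most $(nrN)^6$ times, each time to a function that is independent of the block being averaged. All these applications hold except with probability at most $\delta/3$.

There are two further failure events. One, in C.3, has probability at most $(12/13)^\ell\le\delta/3$. The other, in C.4, has probability at most $e^{-\ell}\le\delta/3$. We work outside all these events.

### C.2. The parameters

We show that
$$\mathrm{exc}(M_{T^*})\le43\,nr^3\ell^2/b. \tag{10}$$

The best model with structure $T^*$ uses the conditional probabilities of $P$. By the chain rule, $\mathrm{exc}(M_{T^*})$ is at most the sum, over $uv\in T^*$, of the divergence between the marginals of $P$ and $\hat P$ on $(x_u,x_v,x_C)$. Each divergence is a sum of at most $r^3$ terms $p\log(p/\hat p)-p+\hat p$.

Equation 7 and the smoothing give $|\hat p-p|\le\sqrt{2\ell p/b}+3\ell/b$. There are two cases.

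- If $p\ge32\ell/b$, then $\hat p\ge p/2$, and the term is at most $(p-\hat p)^2/\hat p\le10\ell/b$.
- Otherwise, since $\hat p\ge e^{-\ell}$, the term is at most $p\ell+11\ell/b\le43\ell^2/b$.

This proves equation 10. In the rest of this appendix we condition on $\mathcal D_{\rm par}$, which fixes $z$.

### C.3. Proof of Lemma 3

Put $\xi_j=\mu_j-\mu$, $\alpha_{ef}=P(z_e-z_f)^2$ and $\zeta=n\ell^3/b$. We extend the definition of $w_{j,t}$ to all $t\in[0,1]$. All these segments start at $\tau\mu_0$, and we write $m_0=m(\tau\mu_0)$.

**Errors on pairs of edges.** Apply equation 7 to $z_e-z_f$ on each $\mathcal D_j$. For $\xi=\xi_j$, and hence for every convex combination $\xi$ of the $\xi_j$,
$$(\xi_e-\xi_f)^2\le\frac{4\ell}b\Big(\alpha_{ef}+\frac{8\ell^3}b\Big). \tag{11}$$

Next apply equation 7 to $(z_e-z_f)^2$ on $\mathcal D_0$. This function is at most $4\ell^2$, and its second moment is at most $4\ell^2\alpha_{ef}$. Its average is therefore within $\alpha_{ef}/2+12\ell^3/b$ of $\alpha_{ef}$. By equation 2, simultaneously for all $w$,
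$$V(w)=\sum_{e<f}\Gamma_{ef}(w)\alpha_{ef},\qquad |P_{\mathcal D_0}\sigma_w^2-V(w)|\le V(w)/2+6\zeta .$$

**The chosen point has nearly maximal disagreement.** By the choice of $\hat w$, every grid point $w$ satisfies $V(w)\le3V(\hat w)+24\zeta$. Every point of a segment differs from a grid point by a vector of oscillation at most $4\tau\ell/N\le1$. Equation 3 then gives
$$V(w_{j,t})\le9V(\hat w)+72\zeta\qquad\text{for all }j\text{ and all }t\in[0,1]. \tag{12}$$

**Moving along a segment.** Let $\xi$ be a convex combination of the $\xi_j$. Since $\mu_j-\mu_0=\xi_j-\xi_0$,
$$\frac d{dt}\langle\xi,m(w_{j,t})\rangle=\tau\,\mathrm{Cov}_{w_{j,t}}(\xi,\ \xi_j-\xi_0).$$
By equations 2 and 11, this is at most $(8\tau\ell/b)(V(w_{j,t})+4\zeta)$ in absolute value. Integrating, and using equation 12 and the value of $\tau$, we obtain
$$|\langle\xi,m(w_{j,t})-m_0\rangle|\le\Delta:=\tfrac13\eta V(\hat w)+3\eta\zeta. \tag{13}$$

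**A favourable block.** Condition also on $\mathcal D_0$, which fixes $m_0$. The variable $\langle z(x)-\mu,\,m_0-1_{T^*}\rangle$ is centered and at least $-4n\ell$. By equation 8, each $j\ge1$ independently has probability at least $1/13$ of satisfying
$$\langle\xi_j,m_0-1_{T^*}\rangle\le4n\ell/b. \tag{14}$$
So some $j$ satisfies it, except with probability at most $(12/13)^\ell$. Fix such a $j$ and put $m_j=m(w_{j,1})$. The algorithm does not need to identify it.

**Combining the bounds.** For $w=\tau(\mu+\xi)$, equation 1 reads
$$\langle\mu,m'-m(w)\rangle\le\frac{n\log n}\tau+\langle\xi,m(w)-m'\rangle .$$
Taking $w=w_{j,1}$ and $m'=1_{T^*}$, and using equations 13 and 14, gives
$$\langle\mu,1_{T^*}-m_j\rangle\le\frac{n\log n}\tau+\Delta+\frac{4n\ell}b .$$
Taking $w=\hat w$ and $m'=m_j$, and using equation 13 twice, gives
$$\langle\mu,m_j-m(\hat w)\rangle\le\frac{n\log n}\tau+2\Delta .$$
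The sum of the two right sides is at most
$$\eta V(\hat w)+\frac{432\,n\ell^2}{\eta b}+\frac{9\eta n\ell^3}b+\frac{4n\ell}b .$$
Since $\eta\le1/\ell$, equation 6 follows. □

### C.4. Proof of Theorem 1

By the definition of the gain,
$$\mathrm{exc}(Q)=\mathrm{exc}(M_{T^*})+\langle\mu,1_{T^*}-m(\hat w)\rangle-Pg_Q .$$
We will show that the returned distribution satisfies
$$Pg_Q\ge\eta V(\hat w)-O(n\ell^2/b). \tag{15}$$
With equations 6 and 10, the terms in $V(\hat w)$ then cancel, leaving
$$\mathrm{exc}(Q)\le O\Big(\frac{nr^3\ell^2}b+\frac{n\ell^2}{\eta b}\Big)=O\Big(\frac{\ell^3nr^3}N+\frac{\ell^4n}N\sqrt{\frac n\kappa}\Big).$$

**All trees.** For $Q=Q_{\hat w}$, equation 4 with $a=z(x)$ gives $g_Q(x)\ge\eta\,\sigma^2_{\hat w}(x)$ for every $x$. This proves equation 15.

**Some candidate is good.** Consider algorithm 2, and put $B=2n\ell$. Fix $x$ and a random candidate. In the notation of B.2, with $a=z(x)$, the gain of the candidate at $x$ is $g$. We have $|g|\le B$ and $0\le g-\bar Y\le B$, so
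$$g^2\le2B(g-\bar Y)+2\bar Y^2 .$$
Using equation 5, $\mathbb E\bar Y^2\le\sigma^2/2$ and $\lambda\ge1/(10n\ell)$, we get
$$\mathbb E[g-2\vartheta g^2]\ge(1-4\vartheta B)\frac{\lambda\sigma^2}{1728}-2\vartheta\sigma^2\ge\eta\sigma^2 .$$

Hence $S(Q)=P(g_Q-2\vartheta g_Q^2)$ has mean at least $\eta V(\hat w)\ge0$ over the draw of the candidate, and $S(Q)\le B$. Markov's inequality for $B-S(Q)$ shows that
$$S(Q)\ge\eta V(\hat w)-B/N$$
with probability at least $1/(N+1)$. So some candidate $Q'$ satisfies this, except with probability at most $e^{-\ell}$.

**Validation finds a good candidate.** Put $f_Q=g_Q-\vartheta g_Q^2$, so that $|f_Q|\le2|g_Q|\le2B$. For every candidate, equation 7 gives
$$|P_{\mathcal D_{\rm val}}f_Q-Pf_Q|\le\sqrt{8\ell Pg_Q^2/b}+\frac{4B\ell}b\le\vartheta Pg_Q^2+\frac{3\ell}{\vartheta b}.$$
For the returned candidate $Q$, it follows that
$$Pg_Q\ge P_{\mathcal D_{\rm val}}f_Q-\frac{3\ell}{\vartheta b}\ge P_{\mathcal D_{\rm val}}f_{Q'}-\frac{3\ell}{\vartheta b}\ge S(Q')-\frac{6\ell}{\vartheta b}.$$
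This proves equation 15.

**One tree.** If $T$ maximizes $\langle\mu_0,1_T\rangle$, then equation 7, applied to each $z_e$, gives
$$\langle\mu,1_{T^*}-1_T\rangle\le2n\|\mu_0-\mu\|_\infty=O(\ell^3n/\sqrt N).$$
Together with equation 10, this covers the first term of $R$.

The running times follow from A.1 and Lemma 1. □

## D. Detailed development for the lower bound

### D.1. The hard distributions

Call two values of each attribute $\pm1$. Divide the attributes into *groups*: $q=\lfloor n/3\rfloor$ triples and at most two singletons.

For $s\in\{\pm1\}^q$ and $0<\gamma\le1/16$, define a distribution $G_s$ on $\{\pm1\}^n$ as follows. The groups are independent and the singletons are uniform. Triple $i$ has distribution
$$\tfrac18\big(1+\rho_{12}y_1y_2+\rho_{13}y_1y_3+\rho_{23}y_2y_3\big),\qquad \rho_{12}=\tfrac18+s_i\gamma,\quad\rho_{13}=\tfrac18-s_i\gamma,\quad\rho_{23}=\tfrac14 .$$

For any distribution $G$ on the attributes, let $G^T$ be the tree distribution with structure $T$ and the conditional probabilities of $G$. It maximizes $G\log M$ among distributions $M$ with that structure. Setting $\rho_{uv}=0$ between groups, we have
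$$G_s^T(x)=2^{-n}\prod_{uv\in T}(1+\rho_{uv}x_ux_v),\qquad G_s\log G_s^T=-n\log2+\sum_{uv\in T}I(\rho_{uv}),$$
where $I(0)=0$ and $I'(\rho)=\mathrm{artanh}\,\rho\ge\rho$ for $\rho\ge0$.

In triple $i$ the best forest is $\{23,12\}$ if $s_i=1$, and $\{23,13\}$ if $s_i=-1$. Every other forest loses at least $I(\frac18+\gamma)-I(\frac18-\gamma)\ge\gamma/4$. The best forests of all the triples extend to a spanning tree.

Let $\hat s_i(T)=1$ if $T$ contains edges $23$ and $12$ of triple $i$, and $\hat s_i(T)=-1$ otherwise. With $d_H$ the Hamming distance,
$$\max_{T'}G_s\log G_s^{T'}-G_s\log G_s^T\ge\frac\gamma4\,d_H(\hat s(T),s). \tag{16}$$

### D.2. A limit on the gain of any ensemble

**LEMMA 4.** *Let $G=G_s$, and let $Q$ be any mixture of tree distributions $M_1,\dots,M_k$ with structures $T_1,\dots,T_k$. Then*
$$G\log Q\le\max_jG\log G^{T_j}+\sqrt{q\log k}+6\log k .$$

*Proof.* Let $G'$ be any distribution on $\{\pm1\}^n$ and put $D=KL(G'\|G)$. We first show that every tree distribution $M$ with structure $T$ satisfies
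$$G'\log M\le G\log G^T+\sqrt{qD}+6D. \tag{17}$$

Root $T$, and write $pa(v)$ for the parent of $v$. Then
$$G'\log M\le G'\log (G')^T=G'\log G^T+\sum_vd_v,\qquad d_v=G'\log\frac{G'(x_v\mid x_{pa(v)})}{G(x_v\mid x_{pa(v)})}\ge0, \tag{18}$$
with no conditioning at the root.

Under $G$, the function $\log G^T$ is a constant plus $q$ independent terms. Each has range at most $2\log(5/3)<\sqrt2$. Hoeffding's lemma and the change of measure inequality give
$$G'\log G^T-G\log G^T\le\inf_{t>0}\Big(\frac Dt+\frac{tq}4\Big)=\sqrt{qD}.$$

It remains to bound $\sum_vd_v$. Order the groups. For a group $J$, let $D_J$ be the average divergence from the law of $x_J$ under $G'$, given the earlier groups, to its law under $G$. The chain rule gives $\sum_JD_J=D$. For $v\in J$ we have $d_v\le D_J$ in each of the following situations.

- *$v$ is the root, or its parent is in $J$.* By the chain rule, $d_v$ is at most the divergence between the two marginals on $J$. By convexity, this is at most $D_J$.
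- *The parent is in an earlier group.* Then $G(x_v\mid x_{pa(v)})=G(x_v)$. The divergence can only increase when we condition on all earlier groups and then replace $x_v$ by $x_J$.

Every $v$ is in one of these situations for the chosen order or for its reverse. Groups have at most three elements, so $\sum_vd_v\le6D$. This proves equation 17.

Now partition $\{\pm1\}^n$ according to which $M_j(x)$ is largest. Let $\omega_j$ be the probability of part $j$ under $G$, and let $G_j$ be $G$ conditioned on that part, ignoring empty parts. Then $G\log Q\le\sum_j\omega_j\,G_j\log M_j$ and $KL(G_j\|G)=\log(1/\omega_j)$. Apply equation 17 to each term. The lemma follows from $\sum_j\omega_j\log(1/\omega_j)\le\log k$ and the concavity of the square root. □

### D.3. Proof of Theorem 2

Given a distribution $G$ on $\{\pm1\}^n$ and $0<p\le1$, define $P$ as follows. With probability $p$, the class is $1$ and the attributes follow $G$. Otherwise the class is $0$ and the attributes are uniform on $\{\pm1\}^n$.

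Every structure can represent class $0$ exactly. The chain rule therefore gives
$$\mathrm{exc}(Q)\ge p\Big(\max_TG\log G^T-G\log Q(\cdot\mid C=1)\Big). \tag{19}$$
If $Q$ is a $k$-ensemble, then $Q(\cdot\mid C=1)$ is a mixture of at most $k$ tree distributions. If $Q(C=1)=0$, the excess is infinite.

**Case $\log k\le q/1280^2$.** Take $G=G_s$ with $s$ uniformly random, and set
$$\gamma=\max\Big\{80\sqrt{\frac{\log k}q},\ \frac1{16\sqrt N}\Big\}\le\frac1{16},\qquad p=\frac1{256N\gamma^2}\le1 .$$

Compare the distribution of one triple with its version for $\gamma=0$. They differ by $\pm\gamma/4$ at the four points with $y_2\ne y_3$, where the latter has mass $3/32$. Their $\chi^2$ divergence is thus $8\gamma^2/3$, and their KL divergence is at most $3\gamma^2$. Consequently the mutual information between $s$ and the learner's output is at most $3Npq\gamma^2\le q/64$.

Let $A$ be the event that some returned structure $T_j$ has $d_H(\hat s(T_j),s)\le q/4$. If the output were independent of $s$, Hoeffding's inequality would give $A$ probability at most $ke^{-q/8}\le e^{-q/16}$. Since $q\ge45$, Fano's inequality yields
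$$\Pr(A)\le\frac{q/64+\log2}{q/16}\le\frac12 .$$

So for some fixed $s$, the event $A$ fails with probability at least $1/2$. When it fails, equations 16 and 19 and Lemma 4 give
$$\mathrm{exc}(Q)\ge p\Big(\frac{\gamma q}{16}-\frac52\sqrt{q\log k}\Big)\ge\frac{p\gamma q}{32}=\frac q{8192\,N\gamma}.$$
Here we used $6\log k\le\frac32\sqrt{q\log k}$. Since $q\ge n/4$ and $\kappa=\log k$, the last expression is at least $cR(n,N,k)$.

**Case $\log k>q/1280^2$.** Now $R(n,N,k)=O(n/N)$. Take $p=1/(4N)$, and let $G$ be the point mass at a uniformly random $y\in\{\pm1\}^n$.

With probability at least $3/4$, class $1$ is never observed. Given this event, $Q$ is independent of $y$, so $Q(y\mid C=1)\le4\cdot2^{-n}$ with probability at least $3/4$. By equation 19, for some fixed $y$ the excess is at least $(n-2)\log2/(4N)$ with probability at least $9/16$.

**Domains without a class.** Replace class $0$ by the single observation in which every attribute takes a third value. Replace the event $C=1$ by the event $x\in\{\pm1\}^n$.

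A tree distribution conditioned on this event is still a product of factors on the same tree, so it is a tree distribution with the same structure. Conversely, a tree distribution can let the root take the third value with probability $1-p$, let every child copy that value, and follow $G^T$ otherwise. Hence equation 19 remains valid, and both cases apply unchanged. □

## E. Detailed development for Bayesian averaging

### E.1. Proof of Theorem 3(a)

Constants in this section may depend on the equivalent sample size. Let the class be constant, and let the attributes follow $G=G_s$, with $s=(1,\dots,1)$ and $\gamma=1/(16\sqrt N)$. Let $\mathcal D^t$ consist of the first $t$ observations, and let $\mathcal B(\mathcal D^t)$ be their Bayesian marginal likelihood. Define
$$F(t)=\mathbb E\log\frac{\mathcal B(\mathcal D^t)}{G^{T^*}(\mathcal D^t)},\qquad F_0(t)=\mathbb E\max_T\log\frac{G^T(\mathcal D^t)}{G^{T^*}(\mathcal D^t)}.$$
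The expected excess of the prediction made from $t$ observations is $F(t)-F(t+1)$.

We first show that
$$|F(t)-F_0(t)|=O(n\log(nt)). \tag{20}$$

Each structure has prior probability $n^{2-n}$ and at most $4n$ independent Bernoulli parameters. For a parameter with maximum likelihood value $\hat\theta$, consider the interval from $t\hat\theta/(t+1)$ to $(t\hat\theta+1)/(t+1)$. It has prior mass at least $(t+1)^{-O(1)}$, and on it the likelihood is at least $1/e$ times its maximum. So $\log\mathcal B(\mathcal D^t)$ is within $O(n\log(nt))$ of the maximum log likelihood over all TAN models.

Next use the identity in equation 18, with $G'$ the empirical distribution. It shows that this maximum exceeds $\max_T\log G^T(\mathcal D^t)$ by a nonnegative amount. That amount is at most $nt$ times the largest divergence between an empirical and a true pairwise marginal. By the method of types and a union bound, its expectation is $O(n\log(nt))$. This proves equation 20.

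The log ratio in $F_0$ is a sum over triples. The term of a triple depends only on the forest that $T$ induces there, and it vanishes for the best forest. For each of the six other forests, it is a sum of $t$ independent bounded variables, each of mean at most $-\gamma/4$. Hoeffding's inequality gives
$$F_0(t)\le c_1q\sqrt t\,e^{-c_2t/N}.$$

For a lower bound, choose separately in each triple the better of $\{23,12\}$ and $\{23,13\}$. Every such choice extends to a spanning tree. The increments of the log ratio between these two forests are bounded, have mean of order $1/\sqrt N$ in absolute value, and have variance bounded below by a positive constant. By the Berry–Esseen theorem, for large $N$ their sum over $N$ observations exceeds $\sqrt N$ with probability at least some $c_3>0$. Thus $F_0(N)\ge c_3q\sqrt N$.

Choose an integer constant $c_4\ge2$ with $F_0(c_4N)\le c_3q\sqrt N/2$. If $N\ge c'\log^2n$ for a large enough $c'\ge c_4$, equation 20 gives
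$$\sum_{t=N}^{c_4N-1}\big(F(t)-F(t+1)\big)\ge c_3q\sqrt N/4 .$$
At least one term is therefore $\Omega(n/\sqrt t)$. □

### E.2. Proof of Theorem 3(b)

We use a leave-one-out argument. Put $b=\lfloor N/2\rfloor$ and $\eta=1/(32\ell)$, and condition on the tables. Take independent observations $x^1,\dots,x^{b+1}$, and define
$$w^+=\eta\sum_{i=1}^{b+1}z(x^i),\qquad w^{-i}=w^+-\eta z(x^i).$$
Let $\psi$ and $\sigma^2$ be as in B.2, for the weights $w^{-i}$ and the vector $z(x^i)$. Equations 9 and 4 give
$$\langle z(x^i),m(w^+)-m(w^{-i})\rangle=\psi'(\eta)\le2\eta\sigma^2\le\psi(1).$$
Consequently
$$\log Q_{w^{-i}}(x^i)\ge h_0(x^i)+\langle z(x^i),m(w^+)\rangle .$$
Summing over $i$ and applying equation 1 to $w^+$ yields
$$\sum_i\log Q_{w^{-i}}(x^i)\ge\sum_i\log M_{T^*}(x^i)-\frac{n\log n}\eta .$$
Each $w^{-i}$ has the law of $w$ and is independent of $x^i$. Hence
$$\mathbb E\,\mathrm{exc}(Q_w)\le\mathbb E\,\mathrm{exc}(M_{T^*})+\frac{32\,\ell\,n\log n}{b+1}.$$

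The proof of equation 10 applies to this value of $b$, and it fails with probability at most $2nr^3e^{-\ell}\le1/N$. In all cases $\mathrm{exc}(M_{T^*})\le(n+1)\ell$. Both terms on the right are therefore $O(\ell^2nr^3/N)$. □
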